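# A Dual Ascent Algorithm with Factor 3 for the Metric Multilevel Facility Location Problem with Soft Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial time algorithm for the metric multilevel facility location problem with unit demands and any number of levels. Its solution costs at most 3 times the optimum, both without capacities and with soft capacities, where a facility may be opened several times. For soft capacities, the best earlier factor known to us is 5.5053. Without capacities, the factor on the opening costs is only 1.62. The algorithm combines dynamic programming, dual ascent and clustering, and needs no LP solver.

## 1 Introduction

Facility location models ask where to build plants or warehouses so that the cost of building them and of supplying the customers is as small as possible. In the multilevel problem the facilities come in $k$ levels, and every demand point has to be supplied along a path that contains one open facility of each level. Shipping costs are given by a metric, each demand point has unit demand, and $k$ is part of the input. In the version with *soft capacities*, one copy of a facility can serve a limited number of demand points, and any number of copies may be bought.

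For the uncapacitated problem, Aardal, Chudak & Shmoys [ACS99] obtained the factor 3 by rounding an optimal LP solution. Smaller factors are known for fixed $k$ ([Z06], [BR12], [BLR13]), but they tend to 3 as $k$ grows. Krishnaswamy & Sviridenko [KS12] exclude factors below 1.61 under a standard complexity assumption. Bumb & Kern [BK01] gave a dual ascent algorithm with factor 6 for the uncapacitated problem and factor 12 for soft capacities. Better combinatorial algorithms followed from the path reductions of Ageev [A02] and of Ageev, Ye & Zhang [AYZ04], the latter with factor 3.27 in the uncapacitated case. For soft capacities, Mahdian, Ye & Zhang [MYZ06] have the factor 2 when $k=1$. For general $k$, the best factor we know of is 5.5053, obtained by Wu & Xu [WX17] through LP rounding.

We reduce both factors of [BK01] to 3. More precisely, for every feasible solution with shipping cost $C^*$ and opening cost $F^*$, our solution costs at most

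- $3C^*+1.62F^*$ in the uncapacitated case, and
- $3C^*+2.98F^*$ in the case of soft capacities.

Thus soft capacities can be handled with no loss against the factor of [ACS99]. In the uncapacitated case the overall factor equals that of [ACS99]. There the gain lies in the coefficient of $F^*$, and in improving on 3.27 by a combinatorial algorithm. As in [HMM26], "combinatorial" means that the fractional solution comes from a direct iterative procedure. Our running time is a polynomial of much higher degree than in [BK01] or [AYZ04], and we compare with integer solutions, not with the LP relaxation used in [BK01].

Several ingredients are known. Serving a whole tree of the optimum along its shortest path is the idea of the path reductions [A02], [AYZ04]. Serving a demand point along a path of its cluster center is from [ACS99]. Our dual ascent is a version of the multiplicative weights method of Garg & Könemann [GK07] and Young [Y14]. The scaled, clustered rounding follows [STA97], [CS03] and [BA10], and was applied to a multilevel LP of size exponential in $k$ in [BR12]. Capacities are replaced by linear costs as in [JV99] and [BK01], and these costs are accounted for separately as in [MYZ06].

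The main new ingredient is a relaxation in which each tree is represented by *pairs* of paths with a common opening budget. It lets us use the shortest path of a tree and the path of a cluster center while paying for the tree once. We combine it with neighborhoods defined by two thresholds, which keep the factor on the linear costs down to 1.36.

## 2 The Metric Multilevel Problem with Handling Costs

Let $D=V_0$ be a set of $n\ge1$ *demand points*, and let $F$ be the disjoint union of nonempty sets $V_1,\dots,V_k$ of *facilities*. Every node of $V_{l-1}$ is joined by an edge to every node of $V_l$. The edge costs $c$ are the restriction of a metric $d$ on $D\cup F$, in which distance zero is allowed. If only $c$ is given, we take shortest path distances for $d$.

Each $i\in F$ has an *opening cost* $f_i\ge0$ and a *handling cost* $\lambda_i\ge0$. The latter is paid for every demand point served through $i$. All data are rational. The uncapacitated problem is the case $\lambda=0$.

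Let $P=V_1\times\dots\times V_k$, whose elements we view as paths. For $j\in D$ and $p\in P$, we write $jp$ for the path $p$ preceded by $j$, and $c(p)$, $c(jp)$ for the lengths. Applied to a path or a set, $f$ and $\lambda$ denote sums over its facilities. Define the *service cost* and the *detour cost* by
$$\mu(jp)=c(jp)+\lambda(p),\qquad \kappa(p)=2c(p)+\lambda(p).$$
If $p$ ends in $r\in V_k$ and $j,j'\in D$, the triangle inequality gives
$$d(j,r)\le c(jp),\qquad \mu(jp)\le d(j,r)+\kappa(p),\qquad \mu(jp)\le d(j,j')+\mu(j'p).\tag{2.1}$$

A *solution* is a family $\pi=(p_j)_{j\in D}$ of paths in $P$. We put
$$c(\pi)=\sum_{j\in D}c(jp_j),\qquad f(\pi)=f\Big(\bigcup_{j\in D}p_j\Big),\qquad \lambda(\pi)=\sum_{j\in D}\lambda(p_j),$$
and $\operatorname{cost}(\pi)=c(\pi)+f(\pi)+\lambda(\pi)$. We also use the weighted cost
$$W(\pi)=3\,c(\pi)+1.6\,f(\pi)+1.36\,\lambda(\pi).$$
Our aim is to find a solution $\pi$ such that
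$$\operatorname{cost}(\pi)\le W(\pi^*)+0.02\,f(\pi^*)\qquad\text{for every solution }\pi^*.\tag{2.2}$$

A first candidate $\pi^0$ lets each $j$ choose a path minimizing $\mu(jp)+f(p)$. It is found by shortest path computations, and
$$\operatorname{cost}(\pi^0)\le U:=\sum_{j\in D}\min_{p\in P}\big(\mu(jp)+f(p)\big).$$
So $\pi^0$ satisfies the inequality in (2.2) whenever $W(\pi^*)\ge U$. In particular, we may assume $U>0$. In the remaining case the opening cost of $\pi^*$ is large enough to absorb small additive errors.

**Lemma 1.** *If $W(\pi^*)<U$, then $f(\pi^*)>U/(4n)$.*

*Proof.* Using the paths of $\pi^*$ in the definition of $U$, we get
$$U\le c(\pi^*)+\lambda(\pi^*)+nf(\pi^*)\le \frac{W(\pi^*)}{1.36}+nf(\pi^*)<\frac34U+nf(\pi^*).\qquad\square$$

## 3 The Dual Ascent Algorithm

We first define a covering relaxation, then solve it approximately by dual ascent, and finally turn the cover into a solution. Throughout,
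$$\varepsilon=\frac1{1400\,n},\qquad \eta=\frac{\varepsilon U}{nk},\qquad m=\varepsilon^{-2}\lceil\log_2 2n\rceil,\qquad M=8m .$$

**The relaxation.** Write $\lceil z\rceil_\eta$ for $z$ rounded up to a multiple of $\eta$. For paths $p=(i_1,\dots,i_k)$ and $q=(i'_1,\dots,i'_k)$ let
$$\hat\kappa(p)=\lceil\lambda_{i_1}\rceil_\eta+\sum_{l=2}^k\big\lceil 2c_{i_{l-1}i_l}+\lambda_{i_l}\big\rceil_\eta,\qquad \hat f(p,q)=\sum_{l=1}^k\big\lceil f(\{i_l,i'_l\})\big\rceil_\eta .$$
A facility lying on both paths is counted once in $\hat f$. Hence
$$\kappa(p)\le\hat\kappa(p)\le\kappa(p)+k\eta,\qquad f(p\cup q)\le\hat f(p,q)\le f(p\cup q)+k\eta.\tag{3.1}$$

Consider a triple $\tau=(r_\tau,\ell_\tau,g_\tau)$, where $r_\tau\in V_k$ and $\ell_\tau,g_\tau$ are multiples of $\eta$ in $[0,3U]$. A pair $(p,q)$ of paths *fits* $\tau$ if both end in $r_\tau$ and
$$\hat\kappa(p)\le\ell_\tau,\qquad \hat f(p,q)\le g_\tau .$$
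We call $p$ the *trunk* and $q$ the *branch* of the pair. The triple $\tau$ is a *template* if some pair fits it. Templates exist, since $(p,p)$ fits one for every path $p$ of $\pi^0$.

For a demand point $j$ and a template $\tau$, define
$$\begin{aligned}
b_{j\tau}&=d(j,r_\tau)+\max\{2d(j,r_\tau),\,\ell_\tau\},\\
o_{j\tau}&=\min\{\mu(jq)\mid (p,q)\text{ fits }\tau\},\\
h_{j\tau}&=\max\{0,\ o_{j\tau}-b_{j\tau}/3\},\\
a_{j\tau}&=b_{j\tau}+0.54\,h_{j\tau}=\max\{b_{j\tau},\ 0.82\,b_{j\tau}+0.54\,o_{j\tau}\}.
\end{aligned}$$
By (2.1) and (3.1), the trunk of *any* pair fitting $\tau$ serves $j$ at service cost at most $b_{j\tau}$. The value $o_{j\tau}$ is what $j$ pays along the branch if the pair is chosen for $j$. The definitions also give
$$d(j,r_\tau)\le b_{j\tau}/3,\qquad o_{j\tau}\le b_{j\tau}/3+h_{j\tau}.\tag{3.2}$$

A *star* is a pair $(\tau,S)$ consisting of a template and a nonempty set $S\subseteq D$. Its *price* is
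$$1.6\,g_\tau+\sum_{j\in S}a_{j\tau}.$$
Let $A$ be the least total price of a family of stars whose sets partition $D$.

**Lemma 2.** *(i) The templates, the numbers $o_{j\tau}$ and pairs attaining them can be computed in polynomial time.*

*(ii) If $W(\pi^*)<U$, then $A\le W(\pi^*)+3\varepsilon U$.*

*Proof.* For (i), fix $j$ and build the two paths level by level. A state at level $l$ consists of the current nodes $i,i'\in V_l$ of trunk and branch, together with the partial sums of $\hat\kappa$ and $\hat f$ up to level $l$. We discard states in which a partial sum exceeds $3U$. Each sum then takes at most $3U/\eta+1=O(n^2k)$ values.

For each state we store the least service cost of $j$ along a partial branch leading to it. When both paths are extended by one node, the increments of the two sums and of the service cost depend only on the current nodes and the new ones. So the table can be filled by dynamic programming. The required data are read from the states of level $k$ with $i=i'$.

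For (ii), let $F^*$ be the set of facilities used by $\pi^*$. For every $i\in F^*\setminus V_k$ fix a successor, namely the next node on a path that goes from $i$ level by level to $V_k$, stays in $F^*$, and minimizes $3c+1.36\lambda$. Let every $j$ enter at its best facility of $F^*\cap V_1$ and follow the successors. The resulting paths $p_j$ satisfy
$$\sum_{j\in D}\big(3c(jp_j)+1.36\lambda(p_j)\big)\le 3c(\pi^*)+1.36\lambda(\pi^*),\tag{3.3}$$
and two of them that meet have the same end.

For $r\in V_k$, let $S_r$ be the set of all $j$ such that $p_j$ ends in $r$, and let $F_r=\bigcup_{j\in S_r}p_j$. The sets $F_r$ are disjoint subsets of $F^*$.

Suppose $S_r\neq\emptyset$. Among the paths $p_j$ with $j\in S_r$, let $p$ have the least detour cost. Put
$$\tau=\Big(r,\ \hat\kappa(p),\ \max_{j\in S_r}\hat f(p,p_j)\Big).$$
Both $\kappa(p)$ and $f(F_r)$ are at most $W(\pi^*)<U$, and $k\eta\le U$. So by (3.1), $\tau$ is a template with $g_\tau\le f(F_r)+k\eta$.

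For $j\in S_r$ the pair $(p,p_j)$ fits $\tau$, and therefore
$$o_{j\tau}\le c(jp_j)+\lambda(p_j).$$
From $d(j,r)\le c(jp_j)$ and $\ell_\tau\le\kappa(p_j)+k\eta$ we get
$$b_{j\tau}\le 3c(jp_j)+\lambda(p_j)+k\eta .$$
Since $3\cdot0.82+0.54=3$ and $0.82+0.54=1.36$, it follows that
$$a_{j\tau}\le 3c(jp_j)+1.36\lambda(p_j)+k\eta .$$
We obtain at most $n$ stars $(\tau,S_r)$. By (3.3), their total price is at most $W(\pi^*)+2.6\,nk\eta\le W(\pi^*)+3\varepsilon U$. $\square$

**The ascent.** The dual of the problem of covering $D$ fractionally by stars is to maximize $\sum_j v_j$ over $v\ge0$ subject to
$$\sum_{j\in D}\max\{0,\ v_j-a_{j\tau}\}\le1.6\,g_\tau\qquad\text{for each template }\tau.\tag{3.4}$$
If $v$ is feasible, then $\sum_{j\in S}v_j$ is at most the price of $(\tau,S)$, for every star. Hence
$$\sum_{j\in D}v_j\le A.\tag{3.5}$$

The ascent runs in rounds, each of which records one star. Let $z_j$ be the number of recorded stars containing $j$, and call $j$ *active* while $z_j<M$. An active $j$ has *reached* $\tau$ if $v_j\ge a_{j\tau}$. A template is *fully paid* if some active point has reached it and (3.4) holds for it with equality.

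> UNTIL no demand point is active DO
> - Set $v\equiv0$.
> - Raise $v_j$ at speed $w_j=(1-\varepsilon)^{z_j}$ for all active $j$, until some template $\tau$ is fully paid.
> - Record the star $(\tau,S)$, where $S$ is the set of active points that have reached $\tau$.
> - Increase $z_j$ by one for all $j\in S$.

There are at most $nM$ rounds. In a round, the time at which a given template becomes fully paid is found by sorting the numbers $a_{j\tau}/w_j$. All numbers have polynomial encoding length, so the procedure takes polynomial time.

Stars recorded in different rounds are regarded as distinct. At the end, every demand point lies in exactly $M$ of them.

**Lemma 3.** *The total price of the recorded stars is at most $(1+3\varepsilon)MA$.*

*Proof.* Number the rounds $1,\dots,R$. For round $t$, let $\theta_t$ be its duration, $\Omega_t$ the total speed of the active points, and $\omega_t$ the total speed of the points in the recorded star.

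The template of that star is fully paid, so the star has price $\theta_t\omega_t$. The final vector $v$ of the round is feasible, so $\theta_t\Omega_t\le A$ by (3.5). The price is therefore at most $A\omega_t/\Omega_t\le A$.

For $t<R$ we have $0<\Omega_{t+1}\le\Omega_t-\varepsilon\omega_t$, which gives
$$\frac{\omega_t}{\Omega_t}\le\frac1\varepsilon\Big(1-\frac{\Omega_{t+1}}{\Omega_t}\Big)\le\frac1\varepsilon\ln\frac{\Omega_t}{\Omega_{t+1}} .$$
Moreover, $\Omega_1=n$ and $\Omega_R\ge(1-\varepsilon)^{M-1}$. Using $-\ln(1-\varepsilon)\le\varepsilon/(1-\varepsilon)$ and $\ln n\le\varepsilon^2M$, we bound the total price by
$$A\Big(\frac{\ln n}{\varepsilon}+\frac{M-1}{1-\varepsilon}+1\Big)\le A\big(\varepsilon M+(1+2\varepsilon)M\big).\qquad\square$$

**The primal solution.** From now on, "star" means recorded star. For a star $s$ with template $\tau$ we write $r_s,g_s,b_{js},\dots$ for $r_\tau,g_\tau,b_{j\tau},\dots$.

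Fix $j$, and let $L_j$ be the set of the $8m$ stars containing $j$. Sort the values $b_{js}$ and, separately, the values $h_{js}$ for $s\in L_j$:
$$b_{(1)}\le\dots\le b_{(8m)},\qquad h_{(1)}\le\dots\le h_{(8m)} .$$
Choose $t\in\{0,\dots,3m-1\}$ minimizing $b_{(8m-t)}+h_{(5m+1+t)}$, and put
$$\alpha_j=b_{(8m-t)},\qquad\beta_j=h_{(5m+1+t)} .$$
The minimum is at most the average over $t$, so
$$\alpha_j+\beta_j\le\frac1{3m}\sum_{i=5m+1}^{8m}\big(b_{(i)}+h_{(i)}\big).\tag{3.6}$$

At most $t$ stars of $L_j$ have $b_{js}>\alpha_j$, and at most $3m-1-t$ have $h_{js}>\beta_j$. We may thus choose a set $N_j\subseteq L_j$ of exactly $5m$ stars with $b_{js}\le\alpha_j$ and $h_{js}\le\beta_j$. We call it the *neighborhood* of $j$. By (3.2),
$$d(j,r_s)\le\alpha_j/3,\qquad o_{js}\le\alpha_j/3+\beta_j\qquad\text{for all }s\in N_j.\tag{3.7}$$

Next we choose a set $C\subseteq D$ of *centers* with disjoint neighborhoods.

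> INITIALIZE $C=\emptyset$
>
> FOR all $j\in D$, in nondecreasing order of $\frac23\alpha_j+\beta_j$, DO
> - IF $N_j\cap N_{j'}=\emptyset$ for all $j'\in C$, add $j$ to $C$.

We describe the opening of facilities as a random experiment, and remove the randomness afterwards. Partition the stars into *blocks*: the neighborhoods of the centers, and one singleton for each remaining star. The blocks are treated independently, as follows.

- For a center $j$, *select* one star $s\in N_j$ uniformly at random. Open both paths of a pair attaining $o_{js}$.
- *Select* each remaining star with probability $1/(5m)$. If it is selected, open both paths of any pair fitting its template.

Every star is selected with probability $1/(5m)=1.6/M$. Let $\pi^1$ connect each demand point along an open path of least service cost. Define
$$X_j=\min\Big(\{\alpha_j+\beta_j\}\cup\{b_{js}\mid s\in L_j\text{ selected}\}\Big),\qquad \Phi=\sum_{s\text{ selected}}g_s+\sum_{j\in D}X_j .$$

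**Lemma 4.** *(i) For every outcome, $\operatorname{cost}(\pi^1)\le\Phi$.*

*(ii) For every $j\in D$, $\ \mathbf E[X_j]\le\frac1M\sum_{s\in L_j}a_{js}$.*

*Proof.* By (3.1), the facilities opened for a star $s$ cost at most $g_s$. If $s\in L_j$ is selected, its trunk serves $j$ at service cost at most $b_{js}$. To prove (i), it remains to find an open path with service cost at most $\alpha_j+\beta_j$.

By the choice of $C$, there is a center $j'$, possibly $j$ itself, such that $N_j\cap N_{j'}\ne\emptyset$ and $\frac23\alpha_{j'}+\beta_{j'}\le\frac23\alpha_j+\beta_j$. Applying (3.7) to a common star gives
$$d(j,j')\le\alpha_j/3+\alpha_{j'}/3 .$$
Let $s$ be the star selected in $N_{j'}$, and let $q$ be the branch opened for it. Then $\mu(j'q)=o_{j's}$. By (2.1) and (3.7),
$$\mu(jq)\le d(j,j')+o_{j's}\le\tfrac13\alpha_j+\tfrac23\alpha_{j'}+\beta_{j'}\le\alpha_j+\beta_j .$$

For (ii), note that a set $Q$ of stars contains no selected star with probability
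$$\prod_{\text{blocks }B}\Big(1-\frac{|Q\cap B|}{5m}\Big)\le\exp\Big(-\frac{|Q|}{5m}\Big).\tag{3.8}$$
Let $\varphi(z)$ be the fraction of stars $s\in L_j$ with $b_{js}\le z$, and put $\delta=\exp(-1.6)$. By (3.8), $\Pr[X_j>z]\le\exp(-1.6\varphi(z))$. The right side is never below $\delta$, so
$$\mathbf E[X_j]\le\int_0^{\alpha_j+\beta_j}\exp(-1.6\varphi(z))\,dz\le\int_0^\infty\big(\exp(-1.6\varphi(z))-\delta\big)\,dz+\delta(\alpha_j+\beta_j).\tag{3.9}$$

We bound the last term by (3.6). Exactly $\min\{3m,\,8m(1-\varphi(z))\}$ of the $3m$ largest values $b_{(i)}$ exceed $z$. Hence
$$\alpha_j+\beta_j\le\int_0^\infty\min\big\{1,\tfrac83(1-\varphi(z))\big\}\,dz+\frac83\cdot\frac1M\sum_{s\in L_j}h_{js}.\tag{3.10}$$

For all $\varphi\in[0,1]$ we have
$$\exp(-1.6\varphi)-\delta+\delta\min\big\{1,\tfrac83(1-\varphi)\big\}\le1-\varphi.\tag{3.11}$$
Indeed, the left side is convex on $[0,\frac58]$ and on $[\frac58,1]$, so it is enough to check three points. Equality holds at $0$ and at $1$, and at $\frac58$ the inequality reads $\exp(-1)\le\frac38$.

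Finally, $\frac83\delta<0.54$, because $\exp(1.6)>4.95$. Combining (3.9)–(3.11), we obtain
$$\mathbf E[X_j]\le\int_0^\infty(1-\varphi(z))\,dz+\frac{0.54}{M}\sum_{s\in L_j}h_{js}=\frac1M\sum_{s\in L_j}\big(b_{js}+0.54\,h_{js}\big).\qquad\square$$

Lemma 4(ii) and Lemma 3 give
$$\mathbf E[\Phi]\le\frac1M\sum_{s=(\tau,S)}\Big(1.6\,g_s+\sum_{j\in S}a_{js}\Big)\le(1+3\varepsilon)A .$$

To make the choice deterministic, we use conditional expectations as in [CS03]. Suppose the outcomes of some blocks are fixed. The probability that a set $Q$ contains no selected star is still the product in (3.8), with the factors of the fixed blocks replaced by $0$ or $1$. Also, $\Pr[X_j>z]$ is a step function of $z$ with at most $M+1$ jumps. So the conditional expectation of $\Phi$ can be computed exactly in polynomial time. We fix the blocks one at a time without letting it increase. By Lemma 4(i), the result satisfies
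$$\operatorname{cost}(\pi^1)\le(1+3\varepsilon)A .$$

The algorithm returns the cheaper of $\pi^0$ and $\pi^1$. Let $\pi^*$ be any solution. If $W(\pi^*)\ge U$, then $\operatorname{cost}(\pi^0)\le W(\pi^*)$. Otherwise, Lemma 2(ii) and Lemma 1 yield
$$\operatorname{cost}(\pi^1)\le(1+3\varepsilon)\big(W(\pi^*)+3\varepsilon U\big)\le W(\pi^*)+7\varepsilon U=W(\pi^*)+\frac{U}{200n}\le W(\pi^*)+0.02f(\pi^*).$$
This establishes (2.2), and with it the following result.

**Theorem 1.** *For the metric multilevel problem with unit demands and handling costs, the algorithm computes a solution $\pi$ such that*
$$c(\pi)+f(\pi)+\lambda(\pi)\le3\,c(\pi^*)+1.62\,f(\pi^*)+1.36\,\lambda(\pi^*)$$
*for every solution $\pi^*$. It is deterministic and runs in polynomial time, with $k$ part of the input. In particular, for the uncapacitated problem its cost is at most $3c(\pi^*)+1.62f(\pi^*)$.*

## 4 The Version with Soft Capacities

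We turn to the capacitated model of [BK01]. There are no handling costs, and each facility $i$ has a positive integer capacity $u_i$. For a family of paths $\pi$, let $n_i(\pi)$ be the number of demand points served through $i$. A feasible solution is a pair $(\pi,y)$, where $y_i\in\mathbb Z_+$ counts the open copies of $i$ and
$$n_i(\pi)\le u_iy_i\qquad\text{for each }i\in F.\tag{4.1}$$
Its cost is $c(\pi)+f(y)$, where $f(y)=\sum_{i\in F}f_iy_i$.

We run the algorithm of Section 3 with the handling costs $\lambda_i=f_i/u_i$. Let $\pi$ be its output, and put $y_i=\lceil n_i(\pi)/u_i\rceil$. Then $(\pi,y)$ is feasible. Unused facilities have $y_i=0$, and used ones have $y_i\le1+n_i(\pi)/u_i$. Hence
$$f(y)\le f(\pi)+\lambda(\pi).$$

Now let $(\pi^*,y^*)$ be any feasible solution. Every facility used by $\pi^*$ has $y_i^*\ge1$, so $f(\pi^*)\le f(y^*)$. By (4.1) we also have
$$\lambda(\pi^*)=\sum_{i\in F}f_i\,\frac{n_i(\pi^*)}{u_i}\le f(y^*).$$
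Theorem 1 therefore gives
$$c(\pi)+f(y)\le3\,c(\pi^*)+(1.62+1.36)\,f(y^*).$$

**Theorem 2.** *The metric multilevel facility location problem with unit demands and soft capacities has a deterministic polynomial time 3-approximation algorithm, with $k$ part of the input. The solution found costs at most $3c(\pi^*)+2.98f(y^*)$ for every feasible solution $(\pi^*,y^*)$.*

*Remark 1.* Theorem 2 extends to other economies of scale. Suppose facility $i$ costs $\psi_i(n_i(\pi))$, where $\psi_i$ is a nondecreasing subadditive function on $\{0,\dots,n\}$ with $\psi_i(0)=0$, given by its table of values. Replace $i$ by $n$ facilities at the same location and level, where the $u$-th has capacity $u$ and opening cost $\psi_i(u)$.

A load $u\ge1$ at $i$ can be carried by one copy of the $u$-th facility at the same cost. Conversely, by monotonicity and subadditivity, any collection of copies carrying a total load $u$ costs at least $\psi_i(u)$. So the factor 3 holds for these costs as well.

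## References

[A02] Ageev, A.A.: Improved approximation algorithms for multilevel facility location problems. Operations Research Letters **30** (2002), 327–332

[ACS99] Aardal, K., Chudak, F.A., Shmoys, D.B.: A 3-approximation algorithm for the k-level uncapacitated facility location problem. Information Processing Letters **72** (1999), 161–167

[AYZ04] Ageev, A., Ye, Y., Zhang, J.: Improved combinatorial approximation algorithms for the k-level facility location problem. SIAM Journal on Discrete Mathematics **18** (2004), 207–217

[BA10] Byrka, J., Aardal, K.: An optimal bifactor approximation algorithm for the metric uncapacitated facility location problem. SIAM Journal on Computing **39** (2010), 2212–2231

[BK01] Bumb, A., Kern, W.: A simple dual ascent algorithm for the multilevel facility location problem. APPROX-RANDOM 2001, LNCS 2129, 55–63

[BLR13] Byrka, J., Li, S., Rybicki, B.: Improved approximation algorithm for k-level UFL with penalties, a simplistic view on randomizing the scaling parameter. arXiv:1310.2386 (2013)

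[BR12] Byrka, J., Rybicki, B.: Improved LP-rounding approximation algorithm for k-level uncapacitated facility location. ICALP 2012, 157–169

[CS03] Chudak, F.A., Shmoys, D.B.: Improved approximation algorithms for the uncapacitated facility location problem. SIAM Journal on Computing **33** (2003), 1–25

[GK07] Garg, N., Könemann, J.: Faster and simpler algorithms for multicommodity flow and other fractional packing problems. SIAM Journal on Computing **37** (2007), 630–652

[HMM26] Hajiaghayi, M., Mahdian, M., Mirrokni, V.: Metric facility location at the approximation threshold. arXiv:2611.35229 (2026)

[JV99] Jain, K., Vazirani, V.V.: Primal-dual approximation algorithms for metric facility location and k-median problems. FOCS 1999, 2–13

[KS12] Krishnaswamy, R., Sviridenko, M.: Inapproximability of the multi-level uncapacitated facility location problem. SODA 2012, 718–734

[MYZ06] Mahdian, M., Ye, Y., Zhang, J.: Approximation algorithms for metric facility location problems. SIAM Journal on Computing **36** (2006), 411–432

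[STA97] Shmoys, D.B., Tardos, É., Aardal, K.: Approximation algorithms for facility location problems. STOC 1997, 265–274

[WX17] Wu, C., Xu, D.: An improved approximation algorithm for the k-level facility location problem with soft capacities. Acta Mathematicae Applicatae Sinica, English Series **33** (2017), 1015–1024

[Y14] Young, N.E.: Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs. arXiv:1407.3015 (2014)

[Z06] Zhang, J.: Approximating the two-level facility location problem via a quasi-greedy approach. Mathematical Programming **108** (2006), 159–176
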